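\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\mathtt{S}^d(\mathbb{R}^n)}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\begin{document}

\title[A Binomial Law for Moment and Tensor Recovery]
{A Binomial Law for Decomposition Lengths in Moment and Tensor Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines the length of the decomposition obtained when a symmetric
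tensor of order $d\ge 3$ and large dimension $n$ is recovered from $m$ Gaussian
linear equations, with a random sum of squares objective or with the nuclear norm.
For fixed $m$, the length converges in law to
$1+\mathrm{Binomial}(m-1,\theta_d)$, where $\theta_d\in(0,1)$ is explicit.
For growing $m$, up to $n^{2-\eps}$ (up to $n^{7/4-\eps}$ if $d=3$), it is
$(\theta_d+o(1))m$. So these objectives save only a constant factor over
Carath\'eodory's bound $m$, although the equations have solutions of length
at most $2\lceil m/n\rceil$.
\end{abstract}

\subjclass[2020]{Primary: 90C23, 15A69; Secondary: 60D05, 60G15.}
\keywords{moment, tensor, recovery, length, nuclear norm, curvature}

\maketitle

\section{Introduction}

Given polynomials $a_1,\dots,a_m$, a vector $b\in\R^m$ and a compact
semialgebraic set $K$, the moment recovery problem (MRP) asks for a positive
Borel measure $\mu$ on $K$ with $\int a_i\,d\mu=b_i$ for all $i$.
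The most useful solutions are those with few atoms.
To select a solution, one fixes a polynomial $R$ that is positive on $K$ and solves
\begin{equation}\label{P}
\left\{\begin{array}{cl}
\min & \int R\,d\mu\\
\text{s.t.} & \int a_i\,d\mu=b_i\ \ (i=1,\dots,m),\\
& \mu\in\mathscr{B}(K),
\end{array}\right.
\end{equation}
where $\mathscr{B}(K)$ is the cone of finite positive Borel measures on $K$.
We call the smallest number of atoms of a minimizer the \emph{length} of
\eqref{P}, and denote it by $r$.

Problem \eqref{P} is solved by Moment-SOS relaxations \cite{Las08,Nie14}.
A measure extracted from a flat truncation is a minimizer, so it has at least
$r$ atoms, whatever the relaxation order.
Random sum of squares (SOS) objectives were used by Nie \cite{Nie14}, and
Huang, Nie and Wang \cite{HNW} proposed them as a way to get short
decompositions. They proved $r\le m$, which is the usual bound for convex
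problems of this kind (see \cite{BCDDGW}). On small random instances they
observed values well below $m$. This raises the question of what the length
typically is.

For matrices, the corresponding question is well understood. A solvable
semidefinite program with $m$ equations has a minimizer of rank at most
$\sqrt{2m}$ (see \cite{Pat98}), and Amelunxen and B\"urgisser \cite{AB15} found
the law of the rank for Gaussian data. We do not know of an earlier result of
this type for moments of degree three or more.

\subsection*{Tensor recovery}

Let $\Sym$ be the space of real symmetric tensors of order $d$, with the
Hilbert--Schmidt inner product, and let $\Sp$ be the unit sphere of $\R^n$.
For $\F_1,\dots,\F_m\in\Sym$, the tensor recovery problem (TRP) asks for a tensor
\begin{equation}\label{TRP}
\A=\sum_j \sigma_jw_j\,x_j^{\otimes d}
\quad\text{with}\quad \langle\F_i,\A\rangle=b_i\ \ (i=1,\dots,m),
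\end{equation}
where $x_j\in\Sp$, $w_j>0$ and $\sigma_j=\pm1$.
In positive recovery all $\sigma_j$ must equal $1$, and in general recovery
they are free. These are the MRPs on the sets
\[
K_+\coloneqq\{1\}\times\Sp,\qquad K_\pm\coloneqq\{1,-1\}\times\Sp,
\]
for the polynomials $\sigma f_i(x)$, where
$f_i(x)\coloneqq\langle\F_i,x^{\otimes d}\rangle$.

We consider two objectives. The first is $R=1$. On $K_\pm$ it gives nuclear norm
minimization (see \cite{CZJ26,FL18,Nie17}).
The second is the random SOS objective of \cite{HNW},
\begin{equation}\label{sosR}
R(\sigma,x)=[x]_{d_0}^TG_\sigma^TG_\sigma[x]_{d_0},\qquad
d_0\coloneqq\lceil d/2\rceil .
\end{equation}
Here $[x]_{d_0}$ lists the monomials of degree at most $d_0$, and $G_1,G_{-1}$
are square matrices with independent standard normal entries.

The equations are random as well. Each $\F_i$ is a standard Gaussian vector of
$\Sym$, that is, the symmetrization of an array of independent standard normal
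entries. The $\F_i$ are independent of each other and of $R$, and $b\ne0$ is
deterministic.

\subsection*{Contributions}

Fix $d\ge3$. Let $\xi_d$ be the unique positive root of
\begin{equation}\label{xi}
d(1+\xi)\log(1+\xi)=\xi(\xi+d),\qquad\text{and put}\qquad
\theta_d\coloneqq\frac{\xi_d}{\xi_d+d}.
\end{equation}
For instance, $\theta_3\approx0.377$ and $\theta_4\approx0.507$.
We prove the following as $n\to\infty$, for both objectives and for both
positive and general recovery (Theorem~\ref{main}).

\begin{enumerate}[label=(\roman*)]
\item For fixed $m$, the length has a binomial limit:
\[
\Pp(r=j+1)\ \to\ \binom{m-1}{j}\theta_d^{\,j}(1-\theta_d)^{m-1-j},
\qquad j=0,\dots,m-1 .
\]
The optimal decomposition is unique with high probability, so this is the law
of the length that an exact relaxation returns.

\item If $m\to\infty$ and $m\le n^\alpha$ for a fixed $\alpha<\min\{2,1+d/4\}$,
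then $r/m\to\theta_d$ in probability. If also $m=o(\sqrt n)$, then $r$ satisfies
the same central limit theorem as the binomial law.
\end{enumerate}

In this range, general recovery has solutions with at most $2\lceil m/n\rceil$
terms (Proposition~\ref{short}). So both objectives miss the shortest length by a
factor of order at least $\min\{m,n\}$, and the matrix bound $\sqrt{2m}$ has no
analogue for tensors. To this order of approximation, the random SOS objective
gives no shorter decompositions than the nuclear norm.

The reason is geometric. The optimal value of \eqref{P} is the gauge of a convex
body in $\R^m$, and $r-1$ is the number of flat directions of its boundary at the
point on the ray through $b$. After scaling, this body looks like the unit ball
in most directions. But its finite radii of curvature are close to $1-\theta_d$
rather than to $1$. These two facts force a fraction $\theta_d$ of the directions
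to be flat. We compute the curvature from the highest local maxima of a Gaussian
form, using results on spherical spin glasses \cite{ABC13,Sub17,SZ17}.

Section~\ref{s2} collects notation and the results that we cite.
Section~\ref{s3} relates the length of an MRP to curvature.
Section~\ref{s4} describes a random tensor and a random objective near the
highest local maxima. Section~\ref{s5} proves the limit laws.

\section{Preliminaries}\label{s2}

\subsection*{Notation}

The order $d\ge3$ is fixed and $n$ is large. The letters $c,C$ denote positive
constants that do not depend on $m$ or $n$ and may change from line to line.
An event holds \emph{with high probability} (w.h.p.) if its probability tends to
$1$ as $n\to\infty$. We write $\|\cdot\|$ for the Euclidean norm of a vector or a
tensor and for the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius
norm, and $\|x\|_\infty$ for $\max_i|x_i|$. The coordinate vectors are
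$e_1,e_2,\dots$. For functions on $\Sp$ or on $K$, the symbols $\nabla$ and
$\nabla^2$ denote the Riemannian gradient and Hessian. Tangent spaces at two nearby
points of $\Sp$ are identified by the rotation in the plane of these points. We put
\[
\ell\coloneqq\sqrt{(\log n)/n}.
\]

For a polynomial $p$ of bounded degree, let $\|p\|_{\sup}$ be the maximum of $|p|$
on the unit ball. Kellogg's inequality \cite{Kel28} bounds the Euclidean gradient
on the ball by $\deg(p)^2\|p\|_{\sup}$. It has two consequences.
First, $p$, $\nabla p$ and $\nabla^2p$ are bounded by $C\|p\|_{\sup}$ on $\Sp$
and are $C\|p\|_{\sup}$-Lipschitz. Second, $\|p\|_{\sup}$ is at most twice the
maximum of $|p|$ over a fixed net of $e^{Cn}$ points.

We use Gaussian concentration, Bernstein's inequality, and the bound
$\Pp(|z_1|\ge y)\le2e^{-ny^2/2}$ for uniform $z\in\Sp$ (see \cite{Ver18}).
Suppose a matrix $B$ has $p$ independent $N(0,\Sigma)$ columns.
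By Gordon's inequality \cite{Gor85} and concentration, each of the bounds
\begin{equation}\label{gordon}
\begin{aligned}
\min_{\|v\|=1}\|Bv\|&\ge\sqrt{\tr\Sigma}-\|\Sigma\|^{1/2}(\sqrt p+1+y),\\
\|B\|_F&\le\sqrt{p\tr\Sigma}+\|\Sigma\|^{1/2}y
\end{aligned}
\end{equation}
holds with probability at least $1-e^{-y^2/2}$.

Let $W$ be a symmetric matrix of size $n-1$ whose entries $W_{ij}$, $i\le j$, are
independent $N(0,(1+\delta_{ij})/n)$ variables. Let $\varrho$ be the semicircle
law on $[-2,2]$. For $y>0$ and every $L$-Lipschitz function $F$,
\begin{equation}\label{goe}
\begin{gathered}
\Pp(\|W\|>2+y)\le2e^{-ny^2/4},\\
\Pp\Big(\Big|\tr F(W)-(n-1)\int F\,d\varrho\Big|>L(C+y)\Big)\le2e^{-y^2/4}.
\end{gathered}
\end{equation}
The first bound is standard. The second follows from Gaussian concentration, the
first bound, and the fact that the expected spectral distribution of $W$ is within
$C/n$ of $\varrho$ in Kolmogorov distance \cite{TTK07}.

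Put $\gamma\coloneqq\sqrt{d/(d-1)}$ and
\[
\Theta(E)\coloneqq\frac{1+\log(d-1)-E^2}{2}+\int\log(\gamma E-y)\,d\varrho(y),
\qquad E>2/\gamma .
\]
This function has a unique zero $E_0$ (see \cite{ABC13}).
Let $S\coloneqq\int(\gamma E_0-y)^{-1}d\varrho(y)\in(0,1)$.
Then $\gamma E_0=S+1/S$, and the integral in $\Theta(E_0)$ equals $S^2/2-\log S$.
With $1+\xi=(d-1)/S^2$, the equation $\Theta(E_0)=0$ becomes \eqref{xi}. Hence
\begin{equation}\label{kappa}
\kappa\coloneqq\frac{\gamma S}{E_0}=\frac{d}{\xi_d+d}=1-\theta_d,
\qquad \Theta'(E_0)=-\theta_dE_0<0 .
\end{equation}
The positive root of \eqref{xi} is unique because the difference of the two sides
vanishes at $0$, and its derivative $2\xi-d\log(1+\xi)$ changes sign once.

\begin{thm}[\cite{ABC13,Sub17,SZ17}]\label{cited}
Let $f(x)=\langle\F,x^{\otimes d}\rangle$ on $\Sp$, with $\F$ standard Gaussian
in $\Sym$.
\begin{enumerate}[label=(\roman*)]
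\item $\max f/\sqrt n\to E_0$ in probability.
\item For each $q>0$ there is $\eta>0$ such that, w.h.p., any two critical points
$z\ne\pm z'$ with values at least $(E_0-\eta)\sqrt n$ satisfy $|z^Tz'|<q$.
\item W.h.p., $f$ has at least $2n^d$ critical points with values at least
$(E_0-C\ell^2)\sqrt n$.
\end{enumerate}
\end{thm}

Part (i) is contained in \cite[Corollary~2]{SZ17}.
Part (ii) follows from (i) and \cite[Theorem~5, Lemmas~6 and~7]{Sub17}, as explained
after equation (5.2) of \cite{SZ17}. Part (iii) is Chebyshev's inequality applied to
\cite[Propositions~3 and~4]{SZ17}, with the interval $[0,C\log n]$.

\section{The Moment Recovery Problem}\label{s3}

This section is deterministic. Let $K$ be a compact real algebraic set that is a
smooth manifold, let $R>0$ on $K$, and write $a=(a_1,\dots,a_m)^T$ with $m\ge2$.
Assume that
\begin{equation}\label{hpos}
h(\lambda)\coloneqq\max_{\omega\in K}\frac{\lambda^Ta(\omega)}{R(\omega)}>0
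\qquad\text{for all }\lambda\ne0 .
\end{equation}
Then the convex hull of the points $a(\omega)/R(\omega)$ contains $0$ in its
interior. The optimal value $\phi(b)$ of \eqref{P} is the gauge of this body, and it
is attained by a finitely atomic measure. The dual problem is
\begin{equation}\label{D}
\left\{\begin{array}{cl}
\max & b^T\lambda\\
\text{s.t.} & R-\lambda^Ta\ge0\ \text{ on }K .
\end{array}\right.
\end{equation}
Its value is $\phi(b)$, and its maximizers are the subgradients of $\phi$ at $b$.

Let $\mu=\sum_{j=1}^rw_j\delta_{\omega_j}$ be a \emph{shortest minimizer}, that is,
one with $r=r(b)$ atoms, and let $\lambda$ be a maximizer of \eqref{D}.
Let $J(\omega)$ be the matrix with rows $\nabla a_i(\omega)^T$.
Each $\omega_j$ is a zero of the nonnegative function $R-\lambda^Ta$, so
\begin{equation}\label{kkt}
b=\sum_jw_ja(\omega_j),\qquad R(\omega_j)=\lambda^Ta(\omega_j),\qquad
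\nabla R(\omega_j)=J(\omega_j)^T\lambda .
\end{equation}
We define
\begin{equation}\label{M}
J_j\coloneqq J(\omega_j),\qquad H_j\coloneqq\nabla^2(R-\lambda^Ta)(\omega_j),\qquad
M\coloneqq\sum_jw_jJ_jH_j^{-1}J_j^T ,
\end{equation}
the last one when all $H_j$ are nonsingular. Let $V\subseteq b^\perp$ be the
orthogonal complement of $a(\omega_1),\dots,a(\omega_r)$.
The next result comes from differentiating \eqref{kkt}. Poon and Peyr\'e \cite{PP19}
make a related computation for the degrees of freedom of the Lasso over measures.

\begin{prop}\label{hess}
There is a closed semialgebraic cone $Z\subset\R^m$ of dimension less than $m$,
outside which $\phi$ is $C^2$, such that each $b\notin Z$ has a shortest minimizer
with the following property. We have $\dim V=m-r$. If all $H_j$ are nonsingular,
then the quadratic form $M|_V$ is nonsingular, and the nonzero eigenvalues of
$\nabla^2\phi(b)$ are the reciprocals of its eigenvalues.
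\end{prop}

\begin{proof}
Suppose $\sum_jc_ja(\omega_j)=0$ with some $c_j\ne0$. Then $\sum_jc_jR(\omega_j)=0$
by \eqref{kkt}. Moving the weights along $(c_j)$ until one vanishes gives a shorter
minimizer, which is impossible. So $\dim V=m-r$.

The functions $\phi(b)$, $r(b)$ and the relation of being a shortest minimizer are
semialgebraic. Choose a shortest minimizer semialgebraically for unit $b$, and extend
the choice by scaling. By cell decomposition \cite{vdD98}, outside a cone $Z$ as in
the statement, $r$ is locally constant, $\phi$ is $C^2$, and the $w_j,\omega_j$ are
$C^1$. There $\lambda=\nabla\phi(b)$.

Differentiate \eqref{kkt} in a direction $\dot b$, so that
$\dot\lambda=\nabla^2\phi(b)\dot b$. The second and third equations give
$\dot\lambda^Ta(\omega_j)=0$ and $H_j\dot\omega_j=J_j^T\dot\lambda$.
The first then gives $\dot b=\sum_j\dot w_ja(\omega_j)+M\dot\lambda$.
If $\Pi$ is the orthogonal projection onto $V$, we get $\dot\lambda\in V$ and
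$\Pi\dot b=\Pi M\dot\lambda$. Since $\dot b$ is arbitrary, $M|_V$ is invertible and
$\nabla^2\phi(b)=(M|_V)^{-1}\Pi$.
\end{proof}

Fix a constant $C_0\ge1$ and numbers $s,\delta$ with $0<C_0s\le\delta\le\kappa/2$.
We call a unit vector $b$ \emph{regular} if, for every shortest minimizer and every
maximizer $\lambda$ of \eqref{D}, all $H_j$ are positive definite and
\begin{equation}\label{reg}
\|\lambda-b\|\le C_0s,\qquad \tr M\le(\kappa+\delta)(m-1),\qquad
M|_{b^\perp}\succeq(\kappa-\delta)I .
\end{equation}
We call $b$ \emph{stably regular} if all unit vectors within distance $s$ of $b$ are
regular. Both conditions are semialgebraic.
The following theorem is in the spirit of the local Steiner formula
\cite[Chapter~4]{Sch14}, whose curvature measures also underlie \cite{AB15}.

\begin{thm}\label{steiner}
Let $b$ be uniform on the unit sphere of $\R^m$, and let $p$ be the probability that
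$b$ is stably regular. For $0<\tau\le1/(4C_0)$,
\[
p\,e^{-C\tau m\delta}\ \le\
\frac{\E\big[(1+\tau/\kappa)^{m-r(b)};\ b\text{ is regular}\big]}{(1+\tau)^{m-1}}
\ \le\ e^{C\tau m\delta},
\]
where $C$ depends only on $\kappa$.
\end{thm}

\begin{proof}
Let $b$ be regular, and let $v$ be the difference of two maximizers of \eqref{D}.
Then $v\perp b$, and $J_j^Tv=0$ by \eqref{kkt}. So $v^TMv=0$, and $v=0$ by
\eqref{reg}. Thus the convex function $\phi$ is differentiable at regular points, and
its gradient is continuous on the set of these points. On this set define
\[
\psi(b)\coloneqq b+\tau\nabla\phi(b),\qquad T(b)\coloneqq\psi(b)/\|\psi(b)\| .
\]

The map $T$ is injective. Indeed, $\psi(b)^Tb'\le1+\tau\phi(b')$ for unit $b'$, with
equality exactly when $b'=b$. If $\psi(b)=y\psi(b')$ with $y\ge1$, then
$\psi(b)^Tb'=y(1+\tau\phi(b'))$, so $b=b'$.

The image of $T$ contains every stably regular $b_0$. Indeed, $T$ is continuous on
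the cap $\|b-b_0\|\le s$, and it moves each point by at most $2\tau C_0s\le s/2$.
Decreasing $\tau$ to $0$ gives a homotopy to the identity that avoids $b_0$ on the
boundary of the cap. So $T$ has Brouwer degree one at $b_0$.

Since $T$ is semialgebraic, the regular points in $Z$ have an image of measure zero.
The change of variables formula therefore gives
\begin{equation}\label{cov}
p\le\E[\operatorname{Jac}T(b);\ b\text{ is regular}]\le1 .
\end{equation}
As $\nabla^2\phi(b)b=0$, the matrix $I+\tau\nabla^2\phi(b)$ preserves $b^\perp$, and
\[
\operatorname{Jac}T(b)=
\frac{b^TT(b)}{\|\psi(b)\|^{m-1}}\,\det\big(I+\tau\nabla^2\phi(b)\big).
\]
By \eqref{reg}, the first factor is $(1+\tau)^{-(m-1)}e^{O(\tau m\delta)}$.
The form $M-(\kappa-\delta)I$ is positive semidefinite on $b^\perp$, with trace at most
$2\delta m$. The same holds on $V$. So the eigenvalues $\rho_1,\dots,\rho_{m-r}$ of
$M|_V$ satisfy $\rho_i\ge\kappa/2$ and $\sum_i|\rho_i-\kappa|\le3\delta m$.
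By Proposition~\ref{hess},
\[
\det\big(I+\tau\nabla^2\phi(b)\big)=\prod_i(1+\tau/\rho_i)
=(1+\tau/\kappa)^{m-r}e^{O(\tau m\delta)} .
\]
Substituting this in \eqref{cov} proves the theorem.
\end{proof}

\section{Random tensors and random objectives}\label{s4}

Multiplying $a$, $b$ or $R$ by a positive constant does not change the length.
For $\omega=(\sigma,x)\in K_\pm$, we put from now on
\[
a_i(\omega)\coloneqq\frac{\sigma f_i(x)}{E_0\sqrt n},\qquad g\coloneqq a_1,\qquad
t(\omega)\coloneqq\max\big\{\ell,\ \sqrt{(1-g(\omega))_+}\big\}.
\]
We write $g(x)$ for $g(1,x)$. The maximum of $g$ is close to $1$, and $t(\omega)$
measures how far $g(\omega)$ is below it. At a fixed point, $\nabla a_i$ has
covariance $\nu I$, where $\nu\coloneqq d/(E_0^2n)$. At a critical point $\zeta$ of
$g$, we write $H(\zeta)\coloneqq-\nabla^2g(\zeta)$.

Let $\Pp_u$ be the law of a pair $(z,g)$ in which $z$ is uniform on $\Sp$ and $g$ is
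conditioned on $g(z)=u$ and $\nabla g(z)=0$. Under $\Pp_u$,
\begin{equation}\label{palm}
g(x)=u\,(z^Tx)^d+g^\perp(x),\qquad
H(z)=\frac{\sqrt{d(d-1)}}{E_0}\,(\gamma E_0uI-W).
\end{equation}
Here $g^\perp$ is the orthogonal projection of an unconditioned $g$ onto the forms
whose value and gradient vanish at $z$, and $W$ is as in \eqref{goe}
(see \cite[Lemma~3.2]{ABC13}). Fix $\eta_0,\eps_0\in(0,1)$ with
$\gamma E_0(1-\eta_0)\ge2+2\eps_0$. By \eqref{kappa}, we may assume that for
$0\le\eta\le\eta_0$,
\begin{equation}\label{slope}
\Theta(E_0(1-\eta))\le C\eta,\qquad\Theta(E_0(1+\eta))\le-c\eta .
\end{equation}

\begin{lem}\label{KR}
Let $U\subseteq[1-\eta_0,1+\eta_0]$ be an interval and let $\B$ be a Borel set of
pairs. The expected number of critical points $z\in\Sp$ of $g$ with $g(z)\in U$ and
$(z,g)\in\B$ is at most
\[
n^C\sup_{u\in U}e^{n\Theta(E_0u)}\,\Pp_u(\B)^{1/2}.
\]
\end{lem}

\begin{proof}
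By the Kac--Rice formula \cite[Chapter~6]{AW09}, the expected number is
\[
\operatorname{vol}(\Sp)\Big(\frac{(d-1)n}{2\pi}\Big)^{\frac{n-1}2}
\frac{E_0\sqrt n}{\sqrt{2\pi}}
\int_Ue^{-nE_0^2u^2/2}\,\E_u\big[|\det(\gamma E_0uI-W)|;\ \B\big]\,du .
\]
By Stirling's formula, the factor before the integral is at most
$n^C(e(d-1))^{n/2}$. The determinant is at most $e^{\tr F(W)}$ in absolute value,
for the Lipschitz function $F(y)=\log\max\{|\gamma E_0u-y|,\eps_0\}$. By \eqref{goe},
\[
\E\,e^{2\tr F(W)}\le C\exp\Big(2n\int\log(\gamma E_0u-y)\,d\varrho(y)\Big).
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

A \emph{peak} is a critical point $\zeta=(\sigma,z)\in K_\pm$ of $g$ with
$t(\zeta)\le t_0$, where $t_0\in(0,1)$ is a small constant chosen in the next proof.
Peaks come in \emph{antipodal pairs} $(\sigma,z)$, $((-1)^d\sigma,-z)$.
The isometry of $K_\pm$ that exchanges these two points preserves every $a_i$.

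\begin{prop}\label{land}
There is a constant $C_1$ such that the following hold w.h.p.
\begin{enumerate}[label=(\roman*)]
\item $g\le1+C\ell^2$ on $K_\pm$, and
$\sum_{\zeta}e^{-C_1nt(\zeta)^2}\le1/n$, where the sum is over all peaks.
\item Every peak $\zeta=(\sigma,z)$ satisfies
\[
cI\preceq H(\zeta)\preceq CI,\qquad |\nu\tr H(\zeta)^{-1}-\kappa|\le Ct(\zeta),
\qquad\|z\|_\infty\le Ct(\zeta).
\]
\item For every $\omega=(\sigma,x)$ with $t(\omega)\le t_0$, there is a peak
$\zeta=(\sigma,z)$ with $t(\zeta)\le t(\omega)$ and $\|x-z\|\le Ct(\omega)$.
\item Peaks $\zeta,\zeta'$ from different antipodal pairs satisfy
$|z^Tz'|\le C(t(\zeta)+t(\zeta'))$.
\end{enumerate}
\end{prop}

\begin{proof}
Since $g$ and $-g$ have the same law, Lemma~\ref{KR} applies to both components of
$K_\pm$.

\emph{Step 1: proof of (iii).}
Theorem~\ref{cited}(i) and concentration give $\Pp(\max g>1+\eta_0)\le e^{-cn}$.
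With Lemma~\ref{KR} and \eqref{slope}, we get
\begin{equation}\label{tail}
\Pp\big(\max\nolimits_{K_\pm}g>1+\eta\big)\le n^Ce^{-cn\eta}\qquad(0<\eta\le\eta_0).
\end{equation}
This gives the first claim in (i). Next apply the lemma to
$\B=\{\|W\|>2+\eps_0\}$. If $\eta_1\le\eta_0$ is a small constant, then outside an event
of probability $e^{-cn}$, every critical point with value at least $1-\eta_1$ has
$\|W\|\le2+\eps_0$, and hence $cI\preceq H\preceq CI$.

Suppose that this holds, that $\eta\le\eta_1$, and that $\max g\le1+\eta$.
Let $g(\omega)\ge1-\eta$, and let $\zeta$ maximize $g$ on the connected component of
$\{g\ge1-\eta\}$ that contains $\omega$. Then $\zeta$ is a critical point.
By Taylor's formula, $g\le1+\eta-cy^2$ at distance $y$ from $\zeta$, for $y$ below a
constant. After decreasing $\eta_1$, the points at distance $C\sqrt\eta$ from $\zeta$
therefore have $g<1-\eta$. By connectedness,
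\begin{equation}\label{well}
g(\zeta)\ge g(\omega),\qquad\|\omega-\zeta\|\le C\sqrt\eta .
\end{equation}
Taking $\eta=Ct(\omega)^2$ proves (iii) if $t_0$ is small.

\emph{Step 2: proof of (i) and (ii).}
Let $y$ range over the $O(\log n)$ numbers $2^j\ell\le2t_0$, $j\ge0$.
Note that $n\le e^{ny^2}$. By Lemma~\ref{KR}, the expected number of critical points
with value in $U_y\coloneqq[1-y^2,1+C\ell^2]$ is at most $e^{Cny^2}$.
Summing over $y$ and using Markov's inequality gives the second claim in (i).
The lemma also gives the following rule, for a large enough constant $C'$.
\begin{quote}
$(*)$ If $\Pp_u(\B_y)\le e^{-C'ny^2}$ for all $y$ and all $u\in U_y$, then w.h.p.,
for every $y$, no peak with $t(\zeta)\le y$ belongs to $\B_y$.
\end{quote}
The rule applies to $\{\|z\|_\infty>Cy\}$ if $C$ is large. It also applies to
\[
\big\{\|W\|\le2+\eps_0,\ \ |\nu\tr H^{-1}-\kappa|>Cy\big\}.
\]
Indeed, $\nu\tr H^{-1}=\frac{\gamma}{E_0n}\tr(\gamma E_0uI-W)^{-1}$, so this event has
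probability at most $2e^{-cn^2y^2}$ by \eqref{goe} and \eqref{kappa}.
For each peak, choose $y$ with $t(\zeta)\le y<2t(\zeta)$. This proves (ii).

\emph{Step 3: high points avoid a given direction.}
Fix $z\in\Sp$ and $0<q\le1$. We claim that, for a small constant $c_1\le\eta_1$,
\begin{equation}\label{cap}
\Pp\big(\exists\,x\in\Sp:\ |z^Tx|\ge q,\ |g^\perp(x)|\ge1-c_1q^2\big)
\le n^Ce^{-cnq^2}.
\end{equation}
First consider the same event for the unconditioned $g$, and put $\eta=c_1q^2$.
By \eqref{tail} and \eqref{well}, up to probability $n^Ce^{-cn\eta}$, it implies that
there is a critical point $z'$ with $|g(z')|\in[1-\eta,1+\eta]$ and $|z^Tz'|\ge q/2$.
The expected number of such points is at most $n^Ce^{Cn\eta-nq^2/16}$.
This proves the bound for $g$ when $c_1$ is small.
The form $g-g^\perp$ is centered Gaussian and independent of $g^\perp$. So at a point
$x$ chosen as a function of $g^\perp$, we have $|g(x)|\ge|g^\perp(x)|$ with conditional
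probability at least $1/2$. This gives \eqref{cap}.

\emph{Step 4: proof of (iv).}
Since $d\ge3$, there is $q_1\in(0,1)$ with $2(2q)^d\le c_1q^2/2$ for $q\le q_1$.
For a large constant $C_2$, let
\[
\B_y\coloneqq\{\exists\,x\in\Sp:\ C_2y\le|z^Tx|\le q_1,\ |g(x)|\ge1-y^2\}.
\]
On $\B_y$, choose $q=2^jC_2y$, $j\ge0$, with $q\le|z^Tx|\le2q$. By \eqref{palm},
\[
|g^\perp(x)|\ge1-y^2-2(2q)^d\ge1-c_1q^2 .
\]
So \eqref{cap} gives $\Pp_u(\B_y)\le n^Ce^{-cC_2^2ny^2}$, and $(*)$ applies.
This proves (iv) for peaks with $|z^Tz'|\le q_1$.

It remains to exclude $q_1<|z^Tz'|<1$. If the two peaks have the same sign,
Theorem~\ref{cited}(ii) does so for small $t_0$. For odd $d$, we reduce to this case by
replacing one peak by its antipode. Let $d$ be even, and suppose that
$g(z)\ge1-t_0^2$ and $g(z')\le-1+t_0^2$. Then \eqref{palm} gives
$g^\perp(z')\le-1+t_0^2$. If $t_0^2\le c_1q_1^2$, then by \eqref{cap} and
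Lemma~\ref{KR}, the expected number of critical points $z$ with
$g(z)\in[1-t_0^2,1+\eta_0]$ that admit such a $z'$ is at most
$n^Ce^{Cnt_0^2-cnq_1^2}$. This tends to $0$ for small $t_0$.
\end{proof}

We will use the second claim in (i) as a union bound. Suppose that each peak $\zeta$
has a bad event whose probability, given $g$, is at most $2e^{-C_1nt(\zeta)^2}$.
Then w.h.p.\ none of these events occurs. The same holds for events attached to tuples
of peaks, of any size, with $t(\zeta)^2$ replaced by its sum over the tuple.

Let $N\coloneqq\binom{n+d_0}{d_0}$. From now on, the objective \eqref{sosR} is divided
by the constant $N\sum_{j=0}^{d_0}1/j!$.

\begin{prop}\label{obj}
For both objectives, w.h.p., every $\omega\in K_\pm$ satisfies
\[
\max\{\tfrac12,\,1-\tfrac12t(\omega)^2\}\le R(\omega)\le1+Ct(\omega)^2,\qquad
\|\nabla^2R(\omega)\|\le Ct(\omega).
\]
Consequently,
\begin{equation}\label{gap}
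R(\omega)-g(\omega)\ge\tfrac12t(\omega)^2-C\ell^2 .
\end{equation}
\end{prop}

\begin{proof}
The last claim follows from the first, because $1-g\ge t^2-C\ell^2$.
For $R=1$ there is nothing else to prove. For the SOS objective, let
$\bar R\coloneqq\E R$. It is a constant multiple of $\sum_{j\le d_0}h_j(x_1^2,\dots,x_n^2)$,
where $h_j$ is the complete homogeneous symmetric polynomial of degree $j$.
Expand each $h_j$ in power sums. On $\Sp$, this shows that $\bar R-1$ is a polynomial
in the sums $\sum_ix_i^{2j}$, $2\le j\le d_0$. It has no constant term, and its
coefficients are nonnegative and independent of $n$. Hence
\[
0\le\bar R-1\le C\|x\|_\infty^2,\qquad\|\nabla^2\bar R\|\le C\|x\|_\infty^2 .
\]
By Proposition~\ref{land}, we have $t(\omega)\le2$ and $\|x\|_\infty\le Ct(\omega)$ for
all $\omega$. The latter bound is trivial when $t(\omega)>t_0$.

At a fixed point of the unit ball, $R$ has the law of $\bar R\chi_N^2/N$, and
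$\bar R\le C$. Since $N\ge n^2/2$, Bernstein's inequality shows that for every $C'$
there is $C$ with
\[
\Pp\big(|R-\bar R|>Cy/\sqrt n\big)\le2e^{-C'ny^2}\qquad(0<y\le1).
\]
A net gives $\|R-\bar R\|_{\sup}\le C/\sqrt n$ w.h.p. The union bound over peaks gives
$|R-\bar R|\le Ct(\zeta)/\sqrt n$ at every peak $\zeta$.
By Proposition~\ref{land}(iii) and the Lipschitz bound, we then have
$|R-\bar R|\le Ct(\omega)/\sqrt n$ at every $\omega$. This is at most
$t(\omega)^2/2$, because $t(\omega)\ge\ell$. Finally,
$\|\nabla^2(R-\bar R)\|\le C/\sqrt n$.
\end{proof}

\section{Positive and general tensor recovery}\label{s5}

Let $K$ be $K_+$ or $K_\pm$, and let $R$ be either of the two objectives. Assume that
\begin{equation}\label{range}
2\le m\le n^\alpha\quad\text{for a fixed }\alpha<\min\{2,\,1+d/4\}.
\end{equation}
Put
\[
\Lambda\coloneqq\sqrt{1+m/n},\qquad s\coloneqq\ell\big(1+\sqrt{m\ell^d}\big).
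\]
Then \eqref{range} implies $s\Lambda\to0$. If $m\le n$, then $s\le2\ell$.

\begin{prop}\label{regular}
Assume \eqref{range}, and suppose that either $m/n\to0$ or $\liminf m/n>0$.
There are a constant $C_0$ and numbers $\delta\to0$ such that, w.h.p., \eqref{hpos}
holds and $e_1$ is stably regular. If $m/n\to0$, one can take
$\delta=C(\ell+\sqrt{m/n})$.
\end{prop}

\begin{proof}
We work on the events of Propositions~\ref{land} and~\ref{obj}.
Let $b$ be any unit vector with $\|b-e_1\|\le s$. None of the events below depends on
$b$. At a fixed point, each $a_i$ has variance at most $C/n$. So nets give, w.h.p.,
\begin{equation}\label{sup}
\max_i\|a_i\|_{\sup}\le C,\qquad\|v^Ta\|_{\sup}\le C\Lambda\|v\|\quad(v\in\R^m).
\end{equation}
Hence $J(\omega)$ is bounded and Lipschitz, with constant $C\Lambda$ in the operator
norm and with constant $C\sqrt m$ in the Frobenius norm.

\emph{Step 1: a lower bound for $h$.}
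Let $\mathcal K$ be the compact convex set of tensors $\int\sigma x^{\otimes d}d\mu$
with $\mu\in\mathscr B(K)$ and $\int R\,d\mu\le1$. It depends only on $R$.
By Theorem~\ref{cited}(iii), there are $n^d$ peaks $(1,z)$ from different antipodal
pairs with $t\le C\ell$. Let $\A_0$ be the average of their tensors $z^{\otimes d}$.
Proposition~\ref{land}(iv) gives
$\|\A_0\|^2\le n^{-d}+(C\ell)^d\le C_3\ell^d$ for a constant $C_3$.
Proposition~\ref{obj} gives $\A_0/(1+C\ell^2)\in\mathcal K$. Define
\[
\Phi(\F)\coloneqq\frac1{E_0\sqrt n}
\max\big\{\langle\F,\A\rangle:\ \A\in\mathcal K,\ \|\A\|^2\le C_3\ell^d\big\},
\qquad\F_\lambda\coloneqq\sum_i\lambda_i\F_i .
\]
Then $\Phi(\F_1)\ge1-C\ell^2$ and $\Phi(\F_\lambda)\le\max\{h(\lambda),0\}$.
Also, $\Phi$ is $C\sqrt{\ell^d/n}$-Lipschitz.

We bound the increments of $\Phi(\F_\lambda)$ by an argument of Schechtman
\cite{Sch89}. For a fixed unit vector $\lambda$, the vectors $p=(\lambda+e_1)/2$ and
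$q=(\lambda-e_1)/2$ are orthogonal, so $\F_p$ and $\F_q$ are independent.
Given $R$ and $\F_p$, the difference
\[
\Phi(\F_\lambda)-\Phi(\F_1)=\Phi(\F_p+\F_q)-\Phi(\F_p-\F_q)
\]
is an odd Lipschitz function of $\F_q$. So its absolute value exceeds
$y\sqrt{\ell^d/n}\,\|\lambda-e_1\|$ with probability at most $2e^{-cy^2}$.
Take $y=C\sqrt{m\log n}$ and a union bound over an $n^{-2}$-net of unit vectors.
Since $h$ is $C\Lambda$-Lipschitz, we get w.h.p.
\begin{equation}\label{hlow}
h(\lambda)\ge1-Cs^2-Cs\|\lambda-e_1\|\qquad\text{for all unit }\lambda .
\end{equation}
In particular, \eqref{hpos} holds.

\emph{Step 2: the dual solution.}
By \eqref{gap}, $h(e_1)\le1+C\ell^2$. Hence $\phi(b)\ge b_1/h(e_1)\ge1-Cs^2$.
Any maximizer of \eqref{D} has the form $\lambda=\hat\lambda/h(\hat\lambda)$ with
$\|\hat\lambda\|=1$. Put $y=\|\hat\lambda-b\|$. By \eqref{hlow},
\[
1-y^2/2=b^T\hat\lambda=\phi(b)h(\hat\lambda)\ge1-Cs^2-Csy .
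\]
So $y\le Cs$. Now $\phi(b)$ and $h(\hat\lambda)$ are both at least $1-Cs^2$, and their
product is at most $1$. Therefore, for a constant $C_0\ge1$,
\begin{equation}\label{dual}
\|\lambda-b\|\le C_0s,\qquad|\phi(b)-1|\le Cs^2 .
\end{equation}

\emph{Step 3: the atoms.}
At a zero of $R-\lambda^Ta$, we have $R-g=(\lambda-e_1)^Ta\le Cs\Lambda$.
By \eqref{gap},
\begin{equation}\label{zeros}
t(\omega)^2\le Cs\Lambda=o(1)\quad\text{at every zero $\omega$ of }R-\lambda^Ta .
\end{equation}
Let $\sum_jw_j\delta_{\omega_j}$ be a shortest minimizer, with
$\omega_j=(\sigma_j,x_j)$, and put $t_j=t(\omega_j)$.
We have $\sum_jw_j\le2\phi(b)$ and
$\sum_jw_j(R-g)(\omega_j)=\phi(b)-b_1\le Cs^2$. So Proposition~\ref{obj} gives
\begin{equation}\label{mass}
\sum_jw_jt_j^2\le Cs^2,\qquad\Big|\sum_jw_j-1\Big|\le Cs^2,\qquad
\sum_jw_jt_j\le Cs .
\end{equation}
Let $\zeta_j$ be a peak for $\omega_j$ as in Proposition~\ref{land}(iii).
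By Proposition~\ref{obj}, \eqref{sup} and \eqref{dual},
\begin{equation}\label{Hj}
\|H_j-H(\zeta_j)\|\le C(t_j+s\Lambda)=o(1).
\end{equation}
So $H_j\succ0$. Put $B_j\coloneqq H_j^{-1/2}J_j^T$ and
$B(\zeta)\coloneqq H(\zeta)^{-1/2}J(\zeta)^T$. For unit $v\in\R^m$, the bound
\eqref{Hj} and the bounds on $J$ give
\begin{align*}
\|B_jv\|&\ge(1-Cs\Lambda)\|B(\zeta_j)v\|-C\Lambda t_j,\\
\|B_j\|_F&\le(1+Cs\Lambda)\|B(\zeta_j)\|_F+C\sqrt m\,t_j .
\end{align*}
We have $M=\sum_jw_jB_j^TB_j$. Let $M_0\coloneqq\sum_jw_jB(\zeta_j)^TB(\zeta_j)$.
By Minkowski's inequality and \eqref{mass},
\begin{equation}\label{MM0}
\begin{aligned}
(v^TMv)^{1/2}&\ge(1-Cs\Lambda)(v^TM_0v)^{1/2}-Cs\Lambda,\\
(\tr M)^{1/2}&\le(1+Cs\Lambda)(\tr M_0)^{1/2}+Cs\sqrt m .
\end{aligned}
\end{equation}

\emph{Step 4: the matrices $B(\zeta)$.}
Condition on $g$. The first column of $B(\zeta)$ is zero. The others are independent
Gaussian vectors with covariance $\nu H(\zeta)^{-1}$.
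By \eqref{gordon}, Proposition~\ref{land}(ii) and the union bound over peaks, w.h.p.\
$\|B(\zeta)\|_F^2\le(m-1)(\kappa+Ct(\zeta))$ for all peaks.
With \eqref{mass} and \eqref{MM0}, we get
\begin{equation}\label{trace}
\tr M\le(m-1)(\kappa+Cs\Lambda).
\end{equation}

Now let $\I$ be a set of $k$ peaks from different antipodal pairs, each with
$t(\zeta)^2\le1/k$. Put $\bar t\coloneqq(\frac1k\sum_{\I}t(\zeta)^2)^{1/2}$.
Stack the matrices $B(\zeta)$, $\zeta\in\I$. The last $m-1$ columns of the result are
independent, with a common covariance $\Sigma$, and
$\tr\Sigma\ge k(\kappa-C\bar t)$.
We claim that $\|\Sigma\|\le C/n$. For tangent vectors $p_\zeta$,
\[
\operatorname{Var}\sum_{\zeta\in\I}p_\zeta^T\nabla a_2(\zeta)
\le\frac Cn\Big\|\sum_{\zeta\in\I}\sigma\,p_\zeta\otimes z^{\otimes(d-1)}\Big\|^2
\le\frac Cn\sum_{\zeta,\zeta'\in\I}\|p_\zeta\|\,\|p_{\zeta'}\|\,|z^Tz'|^{d-1}.
\]
For $\zeta\ne\zeta'$, Proposition~\ref{land}(iv) and $d\ge3$ give
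$|z^Tz'|^{d-1}\le C/k$. So the variance is at most $\frac Cn\sum\|p_\zeta\|^2$.
The claim follows because $H(\zeta)\succeq cI$.
Apply \eqref{gordon} with $y^2=2C_1nk\bar t^{\,2}$, and take the union bound over
tuples of peaks. W.h.p., for all such $\I$ and all unit $v\perp e_1$,
\begin{equation}\label{frame}
\frac1k\sum_{\zeta\in\I}\|B(\zeta)v\|^2\ge\kappa-C\bar t-C\sqrt{m/(nk)} .
\end{equation}

A unit vector $v\perp b$ has $|v_1|\le s$, and $M_0e_1=0$. So a lower bound for $M_0$
on $e_1^\perp$ holds on $b^\perp$ up to the factor $1-s^2$.
Taking $k=1$ in \eqref{frame}, and using \eqref{mass} and \eqref{MM0}, we obtain
\[
M|_{b^\perp}\succeq\big(\kappa-Cs\Lambda-C\sqrt{m/n}\big)I .
\]
Together with \eqref{dual} and \eqref{trace}, this proves the proposition when
$m/n\to0$.

\emph{Step 5: the case $\liminf m/n>0$.}
Here we need \eqref{frame} with $k$ much larger than $m/n$, so we show that no peak
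carries much weight. Constants may now depend on a lower bound for $m/n$. Put
\[
\eps\coloneqq(s\Lambda)^{1/4},\qquad k\coloneqq\lceil\Lambda^2/\eps^2\rceil,\qquad
t_*\coloneqq s/\eps,\qquad\beta\coloneqq\frac{m-1}{E_0^2n}\ge c\Lambda^2 .
\]
Then $\eps\to0$ and $kt_*^2\le2\eps^4$. Define
\[
\Gamma(\omega,\omega')\coloneqq
\sum_{i=2}^ma_i(\omega)a_i(\omega')-\beta\sigma\sigma'(x^Tx')^d .
\]
This function is centered and independent of $g$. At fixed points of the unit ball,
Bernstein's inequality shows that for every $C'$ there is $C$ with
$\Pp(|\Gamma|>C\Lambda y)\le2e^{-C'ny^2}$ for $0<y\le2$.
By a net, w.h.p.\ $\Gamma$ is bounded by $C\Lambda$ and is $C\Lambda$-Lipschitz.
By the union bound over pairs of peaks, w.h.p.\
$|\Gamma(\zeta',\zeta)|\le C\Lambda(t(\zeta')+t(\zeta))$ for all peaks
$\zeta,\zeta'$. Hence $|\Gamma(\omega_j,\zeta)|\le C\Lambda(t_j+t(\zeta))$.

For a peak $\zeta=(\sigma,z)$, let $w(\zeta)$ be the total weight of the atoms for which
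$\zeta_j$ is in the antipodal pair of $\zeta$. Suppose $t(\zeta)\le t_*$.
For these atoms, $\sigma_j\sigma(x_j^Tz)^d\ge1/2$. For all others,
$|x_j^Tz|^d\le C(t_j+t_*)^2$ by Proposition~\ref{land}(iv).
Multiply the $i$th moment equation by $a_i(\zeta)$ and sum over $i\ge2$.
By \eqref{sup}, \eqref{mass} and $s\le t_*$,
\begin{align*}
Cs\Lambda\ge\sum_{i\ge2}b_ia_i(\zeta)
&=\sum_jw_j\big(\beta\sigma_j\sigma(x_j^Tz)^d+\Gamma(\omega_j,\zeta)\big)\\
&\ge\tfrac12\beta w(\zeta)-C\beta t_*^2-C\Lambda t_* .
\end{align*}
Thus $w(\zeta)\le C(t_*^2+t_*/\Lambda)\le C\eps/k$.

By \eqref{mass}, the antipodal pairs with $t(\zeta)\le t_*$ have total weight at least
$1-C\eps^2$. Normalize their weights to a probability vector. Its entries are at most
$1/k$, so it is a convex combination of uniform distributions on sets of $k$ pairs.
The matrix $B(\zeta)^TB(\zeta)$ is the same for both peaks of a pair.
Averaging \eqref{frame}, we get for unit $v\perp e_1$,
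\[
v^TM_0v\ge(1-C\eps^2)(\kappa-Ct_*-C\eps)\ge\kappa-C\eps .
\]
As in Step 4, this gives \eqref{reg} with $\delta=C\eps$.
\end{proof}

The following is the main theorem.

\begin{thm}\label{main}
Let $d\ge3$, let $K$ be $K_+$ or $K_\pm$, and let $R$ be the constant $1$ or the random
SOS polynomial \eqref{sosR}. Let $\F_1,\dots,\F_m$ be independent standard Gaussian
tensors in $\Sym$, independent of $R$, and let $b\ne0$ be deterministic.
Assume \eqref{range}. As $n\to\infty$, problem \eqref{P} is feasible w.h.p., and its
length $r$ satisfies the following.
\begin{enumerate}[label=(\roman*)]
\item If $m$ is fixed, then $r-1$ converges in law to
$\mathrm{Binomial}(m-1,\theta_d)$.
\item If $m\to\infty$, then $r/m\to\theta_d$ in probability.
\item If $m\to\infty$ and $m=o(\sqrt n)$, then
$(r-\theta_dm)/\sqrt{\theta_d(1-\theta_d)m}$ converges in law to $N(0,1)$.
\end{enumerate}
\end{thm}

\begin{proof}
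By passing to subsequences, we may assume that Proposition~\ref{regular} applies.
Feasibility follows from \eqref{hpos}. When \eqref{hpos} fails, we regard no vector as
regular. For an orthogonal matrix $Q$, replacing $(a,b)$ by $(Qa,Qb)$ preserves the
length, regularity and stable regularity, and $Qa$ has the same law as $a$.
So the joint law of these three is the same for every unit $b$, and also for an
independent uniform $b$. Take $b=e_1$, and let $\mathcal G$ be the event that $e_1$ is
regular. Then $\Pp(\mathcal G)\to1$. Averaging Theorem~\ref{steiner} over the data gives
\begin{equation}\label{gen}
\E\big[(1+\tau/\kappa)^{m-r}\,\big|\,\mathcal G\big]
=(1+\tau)^{m-1}e^{O(\tau m\delta)+o(1)},
\end{equation}
uniformly for $0<\tau\le1/(4C_0)$. If $Y$ has the law $\mathrm{Binomial}(m-1,\kappa)$,
then $(1+\tau)^{m-1}=\E(1+\tau/\kappa)^Y$. Recall that $\kappa=1-\theta_d$.

(i) On $\mathcal G$, the variable $m-r$ lies in $\{0,\dots,m-1\}$.
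By \eqref{gen}, the generating polynomial of any limit law agrees with that of $Y$ on
an interval. So $m-r$ converges in law to $Y$, and $r-1$ to $m-1-Y$.

(ii) Let $X=(m-r)/(\kappa m)-1$. Taking $\tau=y/m$ in \eqref{gen} gives
$\E[e^{yX}\,|\,\mathcal G]\to1$ for $y=1,2$.
Hence $\E[(e^X-1)^2\,|\,\mathcal G]\to0$, and $X\to0$ in probability.

(iii) Fix $y>0$ and define $\tau$ by $1+\tau/\kappa=e^{y/\sqrt m}$.
Then $\tau m\delta=O(\ell\sqrt m+m/\sqrt n)\to0$. So \eqref{gen} gives
\[
\E\big[e^{y(m-r-\kappa m)/\sqrt m}\,\big|\,\mathcal G\big]
=(1+o(1))\,\E\,e^{y(Y-\kappa m)/\sqrt m}\to e^{\kappa(1-\kappa)y^2/2}.
\]
If moment generating functions converge on an interval of positive arguments to that
of a probability law, then the laws converge \cite{MRS06}. This proves (iii).
\end{proof}

A relaxation need not return a shortest minimizer. For fixed $m$, this makes no
difference.

\begin{prop}\label{unique}
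In the setting of Theorem~\ref{main}, let $m$ be fixed. W.h.p., all minimizers give
the same decomposition \eqref{TRP}, once proportional terms are merged. It has $r$ terms.
\end{prop}

\begin{proof}
We may take $b=e_1$. The tensor of a minimizer, divided by $\phi(e_1)$, maximizes
$\langle\F_1,\cdot\rangle$ on $\mathcal K\cap\F_2^\perp\cap\dots\cap\F_m^\perp$.
This compact convex set is independent of $\F_1$, and its support function is
differentiable almost everywhere. So almost surely all minimizers give the same tensor.

Let $\lambda$ be the maximizer of \eqref{D}. By \eqref{zeros}, every zero of
$R-\lambda^Ta$ is within $o(1)$ of a peak with $t=o(1)$. As in \eqref{Hj}, the Hessian
of $R-\lambda^Ta$ is positive definite within distance $o(1)$ of such a peak.
So at most one zero lies near each peak, and at most two lie near each antipodal pair.
The minimizers therefore form a polytope, and its vertices have at most $m$ atoms.

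Take two vertices, and let $x_1,\dots,x_p$, $p\le2m$, be their vectors, with one
representative for each line. It suffices to show that the $x_j^{\otimes d}$ are linearly
independent. Fix $j$. The vectors that lie near other antipodal pairs than $x_j$ split
into two groups, each with at most one vector for each pair.
By Proposition~\ref{land}(iv), each group together with $x_j$ is nearly orthonormal.
So some linear form vanishes on the group and not at $x_j$. A third linear form does the
same for the remaining vector, if there is one. Since $d\ge3$, we obtain a form of degree
$d$ that vanishes at all the vectors except $x_j$. This proves the independence.
Finally, a shortest minimizer has no proportional terms, because its vectors
$a(\omega_j)$ are linearly independent.
\end{proof}

For comparison, the equations have much shorter solutions. The argument is that of
Blekherman and Teitler \cite{BT15} for the maximum rank.

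\begin{prop}\label{short}
Let $d\ge3$ and $m\le n^2$. Almost surely, for every $b$, the general recovery problem
\eqref{TRP} has a solution with at most $2\lceil m/n\rceil$ terms.
\end{prop}

\begin{proof}
Let $k=\lceil m/n\rceil\le n$ and $f=(f_1,\dots,f_m)$. Consider the map
$(v_1,\dots,v_k)\mapsto\sum_jf(v_j)$ on $(\R^n)^k$. Since $d\ge3$, the symmetrizations of
the $kn$ tensors $e_j^{\otimes(d-1)}\otimes e_i$, with $j\le k$ and $i\le n$, are linearly
independent. So almost surely the derivative at $(e_1,\dots,e_k)$ is onto, and the image
contains a ball. The differences of two points of the image then fill a neighborhood of
$0$. By homogeneity, they fill $\R^m$.
\end{proof}

\begin{exm}
Table~\ref{tab} lists some values of $\theta_d$. By \eqref{xi},
$1-\theta_d=\xi_d/((1+\xi_d)\log(1+\xi_d))$, and $1+\xi_d>d-1$.
So $1-\theta_d<1/\log(d-1)$, and the saving over the bound $r\le m$ disappears as the
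order grows. For $d=3$ and $m=4$, the limiting probabilities of the lengths $1,2,3,4$ are
approximately $0.24$, $0.44$, $0.27$, $0.05$.
\begin{table}[htb]
\centering
\caption{The limit $\theta_d$ of $r/m$, to three decimals.}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}\hline
$d$ & $3$ & $4$ & $5$ & $6$ & $10$\\ \hline
$\theta_d$ & $0.377$ & $0.507$ & $0.575$ & $0.617$ & $0.699$\\ \hline
\end{tabular}
\end{table}
\end{exm}

\section{Conclusion}

We have found the limit law of the decomposition length for Gaussian tensor recovery on
the sphere. It is the same for the random SOS objective and for the nuclear norm, and for
positive and general recovery. In the limit, each equation after the first adds
$\theta_d$ terms on average.

The restriction \eqref{range} keeps the dual polynomial uniformly close to a single
Gaussian form. We expect that $r/m\to\theta_d$ whenever $m\to\infty$ and $m=o(n^d)$, but we
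have not proved this. Inhomogeneous random equations and other sets $K$ are not covered
by Theorem~\ref{main}. For smooth $K$, the results of Section~\ref{s3} still apply to them.

\begin{thebibliography}{99}

\bibitem{AB15}
D.~Amelunxen and P.~B\"urgisser,
Intrinsic volumes of symmetric cones and applications in convex programming,
\emph{Mathematical Programming}, \textbf{149}(2015), 105--130.

\bibitem{ABC13}
A.~Auffinger, G.~Ben Arous and J.~\v{C}ern\'y,
Random matrices and complexity of spin glasses,
\emph{Communications on Pure and Applied Mathematics}, \textbf{66}(2013), 165--201.

\bibitem{AW09}
J.-M.~Aza\"is and M.~Wschebor,
\emph{Level Sets and Extrema of Random Processes and Fields}, Wiley, 2009.

\bibitem{BT15}
G.~Blekherman and Z.~Teitler,
On maximum, typical and generic ranks,
\emph{Mathematische Annalen}, \textbf{362}(2015), 1021--1031.

\bibitem{BCDDGW}
C.~Boyer, A.~Chambolle, Y.~De Castro, V.~Duval, F.~de Gournay and P.~Weiss,
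On representer theorems and convex regularization,
\emph{SIAM Journal on Optimization}, \textbf{29}(2019), 1260--1281.

\bibitem{CZJ26}
R.~Chen, N.~Zhang and B.~Jiang,
Tensor nuclear norm minimization with linear constraints,
preprint, 2026, arXiv:2609.33219.

\bibitem{vdD98}
L.~van den Dries,
\emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{FL18}
S.~Friedland and L.-H.~Lim,
Nuclear norm of higher-order tensors,
\emph{Mathematics of Computation}, \textbf{87}(2018), 1255--1281.

\bibitem{Gor85}
Y.~Gordon,
Some inequalities for Gaussian processes and applications,
\emph{Israel Journal of Mathematics}, \textbf{50}(1985), 265--289.

\bibitem{HNW}
L.~Huang, J.~Nie and J.~Wang,
Moment-SOS relaxations for moment and tensor recovery problems,
arXiv preprint, 2024.

\bibitem{Kel28}
O.D.~Kellogg,
On bounded polynomials in several variables,
\emph{Mathematische Zeitschrift}, \textbf{27}(1928), 55--64.

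\bibitem{Las08}
J.B.~Lasserre,
A semidefinite programming approach to the generalized problem of moments,
\emph{Mathematical Programming}, \textbf{112}(2008), 65--92.

\bibitem{MRS06}
A.~Mukherjea, M.~Rao and S.~Suen,
A note on moment generating functions,
\emph{Statistics and Probability Letters}, \textbf{76}(2006), 1185--1189.

\bibitem{Nie14}
J.~Nie,
The $\mathcal A$-truncated $K$-moment problem,
\emph{Foundations of Computational Mathematics}, \textbf{14}(2014), 1243--1276.

\bibitem{Nie17}
J.~Nie,
Symmetric tensor nuclear norms,
\emph{SIAM Journal on Applied Algebra and Geometry}, \textbf{1}(2017), 599--625.

\bibitem{Pat98}
G.~Pataki,
On the rank of extreme matrices in semidefinite programs and the multiplicity of
optimal eigenvalues,
\emph{Mathematics of Operations Research}, \textbf{23}(1998), 339--358.

\bibitem{PP19}
C.~Poon and G.~Peyr\'e,
Degrees of freedom for off-the-grid sparse estimation,
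arXiv:1911.03577, 2019.

\bibitem{Sch89}
G.~Schechtman,
A remark concerning the dependence on $\epsilon$ in Dvoretzky's theorem,
in \emph{Geometric Aspects of Functional Analysis},
Lecture Notes in Mathematics 1376, Springer, 1989, 274--277.

\bibitem{Sch14}
R.~Schneider,
\emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed.,
Cambridge University Press, 2014.

\bibitem{Sub17}
E.~Subag,
The complexity of spherical $p$-spin models: a second moment approach,
\emph{Annals of Probability}, \textbf{45}(2017), 3385--3450.
Numbering as in arXiv:1504.02251.

\bibitem{SZ17}
E.~Subag and O.~Zeitouni,
The extremal process of critical points of the pure $p$-spin spherical spin glass model,
\emph{Probability Theory and Related Fields}, \textbf{168}(2017), 773--820.
Numbering as in arXiv:1509.03098.

\bibitem{TTK07}
D.A.~Timushev, A.N.~Tikhomirov and A.A.~Kholopov,
Rate of convergence to the semicircle law for the Gaussian orthogonal ensemble,
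\emph{Teoriya Veroyatnostei i ee Primeneniya}, \textbf{52}(2007), 180--185.

\bibitem{Ver18}
R.~Vershynin,
\emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\end{thebibliography}
\end{document}
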